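\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{policy}{Policy}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\piRL}{{\pi_{\mathrm{RL}}}}
\newcommand{\spn}[1]{\left|#1\right|_{\mathrm{span}}}
\numberwithin{equation}{section}

\title{Constant Order Transient Values in Non-Rectangular Robust MDPs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
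We give a short proof of the main theorem of Wang and Si on non-rectangular average-reward robust Markov decision processes. The theorem states that a policy which alternates between sequential testing and online learning has a transient value no smaller than minus the span of a bias function, up to an arbitrarily small error. We prove it for the same policy, under the same hypotheses, and with the same constants. The detection delay of the test is bounded by comparing the probabilities of individual paths and summing their geometric means. This needs no regeneration argument and no classification of the states of the alternative chain, and it gives an exponential tail bound. The cost of false rejections is then read off from one telescoping sum. We also construct the required learning policy directly, so that only textbook facts about finite Markov decision processes are used without proof.
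\end{abstract}

\section{Introduction}

In a robust Markov decision process (MDP), the transition kernel is known only to lie in an ambiguity set, and a policy is judged by its performance under the least favorable member of that set. Dynamic programming applies when the set is rectangular, that is, a product over states or state--action pairs. Joint confidence regions and models with shared parameters usually have no such product structure, and then the Bellman equation is no longer available.

\citet{WS} study this non-rectangular problem under the average-reward criterion, with an adversary who fixes one kernel for all time. They observe that, by weak duality, a policy with sublinear regret under every kernel is robust optimal. Such a policy can still fall behind the robust optimal reward rate by an unbounded cumulative amount. Their main theorem \citep[Theorem~3]{WS} shows that this can be avoided. They design a policy $\pi^*$ that acts optimally for the worst-case kernel, tests that kernel against the observed states, and switches temporarily to online reinforcement learning (RL) after a rejection. Its transient value (TV), the worst-case limit inferior of the cumulative expected excess reward, satisfies
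\[
\TV(\mu,\pi^*)\ge-\frac{2^\zeta}{2^\zeta-1}\spn{v^*}-\frac{1}{2^{\zeta-1}-1}.
\]
Here $v^*$ is a bias function of the worst-case model and $\zeta>1$ is a tuning parameter.

The original proof passes through an intermediate theorem, two propositions, and six lemmas. Much of the work lies in bounding the time the test takes to reject a false model. The true chain may have several recurrent classes, and it may make transitions that the null model forbids. The argument in \citep{WS} therefore treats each recurrent class separately, distinguishes finite from infinite Kullback--Leibler (KL) divergence, and combines regeneration cycles with a Chernoff bound and Wald's identity.

This paper replaces that argument with one observation. A path on which the test has not rejected cannot be much more likely under the true kernel than under the null. Its true probability is therefore controlled by the geometric mean of the two probabilities, and the sum of these geometric means decays exponentially by the Cauchy--Schwarz inequality. Transient states, multiple recurrent classes, and forbidden transitions need no separate treatment.

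\subsection{Review of Relevant Literature}

\textbf{Robust MDPs:} The rectangular theory is developed in \citep{Iyengar,Nilim,Wiesemann}, and average-reward optimality is examined in \citep{GPV}. The model, the policy, and the theorem considered here are due to \citet{WS}, whose proof is the only earlier one that we know. We keep several of their ideas: restricting the prior to kernels that dominate a multiple of the true kernel, separating the null from the alternative, using the bias martingale under the null, and bounding the learner's regret by an affine function under the alternative. None of their results is assumed.

\textbf{Sequential tests for Markov chains:} The change-of-measure bound on the type-I error goes back to \citet{Wald}; see \citet{Robbins} for mixture tests. Bounding a mixture from below by the prior mass near the truth is a standard device in Bayesian consistency \citep{Schwartz}. Exponential tails for composite sequential tests with independent data are studied in \citep{Berk,Wijsman}. For ergodic Markov chains, \citet{Fields} and \citet{Sethi} bound expected rejection times in terms of KL rates, but the alternatives arising here need not be ergodic. The sum of geometric means that we use is the Hellinger, or Bhattacharyya, affinity. \citet{Kazakos} applied it to detection between two Markov chains, and \citet[Claim~1]{DDG} characterized when it decays exponentially. Step~1 in Section~\ref{sec:proof_test} is a direct proof of the case of their result that we need. These tools are all known; our contribution is to use them to shorten the analysis of $\pi^*$.

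\textbf{Online RL for average-reward MDPs:} Algorithms with regret of order $\sqrt T$, up to logarithmic factors, are given in \citep{Jaksch,Bartlett,ZhangXie}, and \citep{WS} derives its learning policy from the last of these. Any sublinear rate suffices for the theorem. We obtain one by treating the stationary policies as experts and comparing their rewards over long blocks, an idea found in \citep{deFarias,Azar}.

\subsection{Contributions and Organization}

Section~\ref{sec:model} fixes the model and states the two classical facts that we cite.

First, Theorem~\ref{thm:test} bounds the type-I error of the test and the tail of its rejection time. It contains \citep[Theorem~2]{WS}, which bounds the type-I error and the mean.

We then prove the transient value bound in Theorem~\ref{thm:main}. Under the null, we telescope the bias over the whole horizon at once. This removes the regrouping of epochs into random cycles and the optional stopping arguments of \citep{WS}. The two proofs are in Sections~\ref{sec:proof_test} and~\ref{sec:proof_main}.

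Finally, Appendix~\ref{sec:appendix} shows that the two policies from which $\pi^*$ is assembled exist. Theorem~\ref{thm:main} holds for any choice of these inputs, so its proof does not depend on the appendix.

\section{Canonical Construction and the Robust Control Problem}\label{sec:model}

Let $S$ and $A$ be finite sets of states and actions, and fix a known reward function $r:S\times A\to[0,1]$. Let $(X_t,A_t)_{t\ge0}$ be the coordinate process on $(S\times A)^{\mathbb Z_{\ge0}}$, and let $\cH_t=\sigma(X_0,A_0,\dots,A_{t-1},X_t)$. A policy $\pi$ maps each history to an element of a prescribed set $\cQ$ of distributions on $A$. The ambiguity set $\cP$ is an arbitrary nonempty set of kernels $p(s'|s,a)$. An initial distribution $\mu$, a policy $\pi$, and a kernel $p$ determine a law $\PP_\mu^{\pi,p}$ with expectation $\E_\mu^{\pi,p}$. A subscript $s$ indicates a start at state $s$.

A stationary policy is a map $\Delta:S\to\cQ$. It induces the Markov kernel and reward
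\[
p_\Delta(s'|s)=\sum_{a\in A}\Delta(a|s)p(s'|s,a),\qquad r_\Delta(s)=\sum_{a\in A}\Delta(a|s)r(s,a).
\]
For a Markov kernel $P$ on $S$, we write $\PP_s^P$ for the law of the $P$-chain started at $s$, and $P|_C$ for the submatrix indexed by $C\times C$. We call $P$ \emph{unichain} if it has exactly one closed communicating class. Every state of that class is then reachable from every state of $S$. Finally, $\spn v=\max v-\min v$.

\subsection{Dynamic Programming under Weak Communication}

A kernel $p$ is \emph{weakly communicating} if there is a set $C_p\subseteq S$ with two properties: any state of $C_p$ can be reached from any other under some stationary policy, and the remaining states are transient under all stationary policies.

\begin{assumption}\label{as:wc}
Every $p\in\cP$ is weakly communicating, and $\cQ$ contains all point masses.
\end{assumption}

Under Assumption~\ref{as:wc}, the following facts hold for each $p\in\cP$ \citep[Chapters~8--9]{Puterman}.
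\begin{enumerate}
\item[(F1)] There is a constant $\alpha_p\in[0,1]$ such that $\limsup_{T}T^{-1}\E_\mu^{\pi,p}\sum_{t<T}r(X_t,A_t)\le\alpha_p$ for all $\mu$ and $\pi$. Some deterministic stationary policy is \emph{optimal for $p$}, meaning that its expected average reward converges to $\alpha_p$ from every initial state.
\item[(F2)] If a stationary policy $\Delta$ is optimal for $p$, then the Poisson equation $v=r_\Delta-\alpha_p+p_\Delta v$ has a solution $v:S\to\mathbb R$. When $p_\Delta$ is unichain, $v$ is unique up to an additive constant.
\end{enumerate}

\subsection{Online RL Policies and Transient Values}

Let $\alpha^*=\inf_{p\in\cP}\alpha_p$, and let $R_p(T)=\sum_{t<T}[\alpha_p-r(X_t,A_t)]$ be the regret under $p$.

\begin{definition}[Online RL Policy]\label{def:rl}
A policy $\piRL$ is an \emph{online RL policy} if, for all $p\in\cP$ and $s\in S$,
\[
\limsup_{T\to\infty}\frac1T\E_s^{\piRL,p}R_p(T)\le0.
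\]
\end{definition}

We require this only for the given reward function, so every policy admitted by \citep[Definition~1]{WS} qualifies.

\begin{definition}[Transient Value]
The transient value of a policy $\pi$ from the initial distribution $\mu$ is
\[
\TV(\mu,\pi)=\inf_{p\in\cP}\liminf_{T\to\infty}\E_\mu^{\pi,p}\sum_{t=0}^{T-1}[r(X_t,A_t)-\alpha^*].
\]
\end{definition}

By (F1), no policy guarantees an average reward above $\alpha^*$ against all of $\cP$. Online RL policies guarantee $\alpha^*$, and so do policies with $\TV(\mu,\pi)>-\infty$. Both kinds are therefore robust optimal.

\section{The Constant Order Transient Value Bound}

In this section, we analyze the sequential test, recall how the policy of \citep{WS} is built from it, and prove the main theorem.

\subsection{The Sequential Test and Its Rejection Time}

Let $\Pi$ be a \emph{product Dirichlet prior} on Markov kernels on $S$: the rows are independent, and each has a Dirichlet law with positive parameters. We use only that $\Pi$ has full support, which holds because its density is positive on the relative interior of the set of kernels. For a Markov kernel $Q$ and a path $w=(s_0,\dots,s_n)$, put
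\[
Q(w)=\prod_{t=0}^{n-1}Q(s_{t+1}|s_t),\qquad M(w)=\int Q(w)\,\Pi(dQ).
\]

\begin{definition}[Rejection Time]
For a null kernel $P_0$ and a level $\rho\in(0,1)$, let
\[
\tau_\rho=\inf\{n\ge1:\ P_0(X_0,\dots,X_n)\le\rho\,M(X_0,\dots,X_n)\}.
\]
\end{definition}

This is the rejection time of \citep{WS}. Indeed, it is the first time that either a transition forbidden by $P_0$ occurs or the mixture likelihood ratio $M/P_0$ reaches $1/\rho$.

\begin{theorem}[Type-I Error and Detection Delay]\label{thm:test}
Let $P_0$ be unichain with closed communicating class $C_0$. The following hold for all $s\in S$ and $\rho\in(0,1)$.
\begin{enumerate}
\item $\PP_s^{P_0}(\tau_\rho<\infty)\le\rho$.
\item Let $P$ be a Markov kernel with $P|_{C_0}\ne P_0|_{C_0}$. There are constants $\lambda\in(0,1)$ and $c,K<\infty$, depending only on $(P,P_0,\Pi)$, such that
\[
\PP_s^P(\tau_\rho>n)\le c\sqrt{\lambda^n/\rho}\quad\text{for all }n\ge1,
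\qquad\text{and}\qquad
\E_s^P\tau_\rho\le K\Big(1+\log\frac1\rho\Big).
\]
\end{enumerate}
\end{theorem}

\subsubsection{Proof of Theorem~\ref{thm:test}}\label{sec:proof_test}

\begin{proof}
Every path $w$ on which the test first rejects at its last step has $P_0(w)\le\rho M(w)$. Summing over such paths from $s$ gives the first statement:
\[
\PP_s^{P_0}(\tau_\rho<\infty)\le\rho\int\PP_s^Q(\tau_\rho<\infty)\,\Pi(dQ)\le\rho.
\]
For the second statement, let $W_n(s)$ be the set of $n$-step paths from $s$, and define the affinity
\[
h_n=\max_{s\in S}\sum_{w\in W_n(s)}\sqrt{P(w)P_0(w)}.
\]

\noindent\textbf{Step 1: The affinity decays geometrically.}
Choose $z\in C_0$ with $P(\cdot|z)\ne P_0(\cdot|z)$, and let $d=|S|$. From any state $s$, the $P_0$-chain visits $z$ with positive probability at some time $k<d$. Hence $P$ and $P_0$ induce different distributions on $W_d(s)$, since otherwise they would give the same conditional law to $X_{k+1}$ given $X_k=z$.

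The Cauchy--Schwarz inequality gives $h_n\le1$ for all $n$. It is strict for distinct distributions, so $h_d<1$. Cutting paths at time $n$ shows that $h_{n+n'}\le h_nh_{n'}$. Fixing $\lambda\in(0,1)$ with $h_d\le\lambda^d$, we obtain
\begin{equation}\label{eq:affinity}
h_n\le\lambda^{d\lfloor n/d\rfloor}\le\lambda^{n-d}.
\end{equation}

\noindent\textbf{Step 2: The affinity bounds the probability of not rejecting.}
The set
\[
U=\{\lambda P+(1-\lambda)Q:\ Q\text{ a Markov kernel on }S\}
\]
is a scaled copy of the set of all kernels. It thus has nonempty relative interior, and $m:=\Pi(U)>0$. Each member of $U$ dominates $\lambda P$ entrywise, so $M(w)\ge m\lambda^nP(w)$ for all $w\in W_n(s)$. If the test has not rejected along $w$, then
\[
P_0(w)>\rho M(w)\ge\rho m\lambda^nP(w),
\qquad\text{and therefore}\qquad
P(w)\le\sqrt{\frac{P(w)P_0(w)}{\rho m\lambda^n}}.
\]
Summing over these paths and applying \eqref{eq:affinity} yields
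\[
\PP_s^P(\tau_\rho>n)\le\frac{h_n}{\sqrt{\rho m\lambda^n}}\le c\sqrt{\lambda^n/\rho},
\qquad c:=\lambda^{-d}m^{-1/2}.
\]
Finally, let $n_0=\lceil\log(1/\rho)/\log(1/\lambda)\rceil$, so that $\lambda^{n_0}\le\rho$. Then
\[
\E_s^P\tau_\rho=\sum_{n\ge0}\PP_s^P(\tau_\rho>n)\le n_0+\frac{c}{1-\sqrt\lambda},
\]
which is a bound of the required form.
\end{proof}

\subsection{Construction of the Policy}

Suppose that Assumption~\ref{as:wc} holds and that $p^*\in\cP$ satisfies $\alpha_{p^*}=\alpha^*$. Besides the prior $\Pi$ and a parameter $\zeta>1$, the construction takes two inputs:
\begin{itemize}
\item a stationary policy $\Delta^*$, possibly randomized, that is optimal for $p^*$ and makes $P_0:=p^*_{\Delta^*}$ unichain, with closed communicating class $C_0$;
\item an online RL policy $\piRL$.
\end{itemize}
Such inputs always exist; see Lemmas~\ref{lem:unichain} and~\ref{lem:rl} in Appendix~\ref{sec:appendix}. By (F2), we may fix $v^*$ with
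\begin{equation}\label{eq:poisson}
v^*=r_{\Delta^*}-\alpha^*+P_0v^*.
\end{equation}
For $j\ge1$, epoch $j$ consists of the times $t_j\le t<t_{j+1}$. Its start, length, and test level are
\[
t_j=2^j-2,\qquad L_j=2^j,\qquad \rho_j=2^{-\zeta j}.
\]

\begin{policy}[The policy $\pi^*$ of Wang and Si]\label{pol}
Let $\sigma_j$ be $t_j$ plus the rejection time $\tau_{\rho_j}$ of the sequence $X_{t_j},X_{t_j+1},\dots$. At a time $t$ in epoch $j$:
\begin{itemize}
\item if $t<\sigma_j$, draw $A_t$ from $\Delta^*(\cdot|X_t)$ \ (\emph{testing});
\item if $t\ge\sigma_j$, draw $A_t$ from $\piRL$ applied to the history $(X_{\sigma_j},A_{\sigma_j},\dots,X_t)$ \ (\emph{learning}).
\end{itemize}
\end{policy}

The event $\{t<\sigma_j\}$ belongs to $\cH_t$, so this rule defines a history-dependent policy.

\subsection{Transient Value Analysis}

\begin{theorem}[Transient Value Bound of Wang and Si]\label{thm:main}
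Suppose that Assumption~\ref{as:wc} holds and that $p^*$ is the unique minimizer of $\alpha_p$ over $\cP$. Let $\pi^*$ be Policy~\ref{pol}, and suppose that for every $p\in\cP$,
\begin{equation}\label{eq:ident}
p_{\Delta^*}\ne P_0\quad\Longrightarrow\quad p_{\Delta^*}|_{C_0}\ne P_0|_{C_0}.
\end{equation}
Then, for every initial distribution $\mu$ and every $\zeta>1$,
\begin{equation}\label{eq:main}
\TV(\mu,\pi^*)\ge-\frac{2^\zeta}{2^\zeta-1}\spn{v^*}-\frac{1}{2^{\zeta-1}-1}.
\end{equation}
In particular, $\pi^*$ is robust optimal, and the lower bound tends to $-\spn{v^*}$ as $\zeta\to\infty$.
\end{theorem}

\begin{remark}
The statement in \citep[Theorem~3]{WS} assumes either identifiability or irreducibility. Identifiability requires the alternative kernels to differ from $P_0$ on $C_0$, which gives \eqref{eq:ident}. Irreducibility means $C_0=S$, which makes \eqref{eq:ident} automatic. Theorem~\ref{thm:main} therefore covers both.
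\end{remark}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}

\begin{proof}
Fix $p\in\cP$ and a horizon $T$. Write $P=p_{\Delta^*}$, abbreviate $\PP=\PP_\mu^{\pi^*,p}$ and $\E=\E_\mu^{\pi^*,p}$, and let
\[
G(T)=\E\sum_{t<T}[r(X_t,A_t)-\alpha^*].
\]
The times $t<T$ in epoch $j$ form a testing interval $I_j$ followed by a learning interval $F_j$, which may be empty. Only epochs $j\le\log_2(T+2)$ contain such times. Given $\cH_{t_j}$, the states follow the $P$-chain until the test rejects or the epoch ends. Hence
\begin{equation}\label{eq:restart}
\PP(F_j\ne\varnothing)\le\max_{s}\PP_s^P(\tau_{\rho_j}<\infty),
\qquad
\E|I_j|\le\max_s\E_s^P\tau_{\rho_j}.
\end{equation}

\noindent\textbf{Case 1: $P=P_0$.} Define
\[
D_t=r(X_t,A_t)-\alpha^*+v^*(X_{t+1})-v^*(X_t).
\]
The event that $t$ is a testing time belongs to $\cH_t$, and on this event $\E[D_t\mid\cH_t]=0$ by \eqref{eq:poisson}. Testing times therefore contribute nothing to $\E\sum_{t<T}D_t$. On the interval $F_j$, the $v^*$ terms telescope and $r-\alpha^*\ge-1$, so
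\[
\sum_{t\in F_j}D_t\ge-\big(L_j+\spn{v^*}\big)\mathbf 1\{F_j\ne\varnothing\}.
\]
By \eqref{eq:restart} and Theorem~\ref{thm:test}, $\PP(F_j\ne\varnothing)\le\rho_j$. Telescoping over the whole horizon now gives
\[
G(T)=\E[v^*(X_0)-v^*(X_T)]+\E\sum_{t<T}D_t
\ge-\spn{v^*}-\sum_{j\ge1}\rho_j\big(L_j+\spn{v^*}\big).
\]
Since $\sum_j\rho_j=1/(2^\zeta-1)$ and $\sum_j\rho_jL_j=1/(2^{\zeta-1}-1)$, this is the right side of \eqref{eq:main}.

\medskip
\noindent\textbf{Case 2: $P\ne P_0$.} Here $p\ne p^*$, so $\delta:=\alpha_p-\alpha^*>0$. By Definition~\ref{def:rl} and the finiteness of $S$, there is a constant $b\ge0$ such that
\[
\E_s^{\piRL,p}R_p(n)\le\frac{\delta n}{2}+b\qquad\text{for all }s\in S\text{ and }n\ge0.
\]
A nonempty $F_j$ is a fresh run of $\piRL$, and its length $\min\{t_{j+1},T\}-\sigma_j$ is known when it starts. Conditioning on the history at that time shows that the expected regret on $F_j$ is at most $\frac\delta2\E|F_j|+b$. The regret on $I_j$ is at most $|I_j|$, and $\E|I_j|\le K(1+\zeta j\log2)$ by \eqref{eq:ident}, \eqref{eq:restart}, and Theorem~\ref{thm:test}. As $\sum_j|F_j|\le T$,
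\[
\E R_p(T)\le\frac{\delta T}{2}+\sum_{1\le j\le\log_2(T+2)}\big[b+K(1+\zeta j\log2)\big]=\frac{\delta T}{2}+O(\log^2T).
\]
Thus $G(T)=\delta T-\E R_p(T)\to+\infty$.

\medskip
In both cases $\liminf_TG(T)$ is at least the right side of \eqref{eq:main}. Taking the infimum over $p\in\cP$ proves the theorem.
\end{proof}

\begin{remark}
The same proof applies to any prior with full support. It also allows several worst-case kernels, provided that all of them induce $P_0$ under $\Delta^*$, because uniqueness was used only to obtain $\delta>0$ in Case~2.
\end{remark}

\appendix
\section{Auxiliary Lemmas: Existence of the Inputs}\label{sec:appendix}

The first lemma is \citep[Lemma~7]{WS}, and we follow the shortest-path argument given there. The second is obtained in \citep{WS} from the regret theorem of \citet{ZhangXie}. Our direct construction has a worse regret rate, which does not affect Theorem~\ref{thm:main}.

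\begin{lemma}\label{lem:unichain}
Under Assumption~\ref{as:wc}, every $p\in\cP$ has an optimal deterministic stationary policy whose induced kernel is unichain.
\end{lemma}

\begin{lemma}\label{lem:rl}
Under Assumption~\ref{as:wc}, there is a deterministic online RL policy.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:unichain}}

\begin{proof}
Take an optimal deterministic policy $\Delta$ from (F1) and a closed communicating class $C$ of $p_\Delta$. Draw an edge $s\to s'$ whenever $p(s'|s,a)>0$ for some action $a$. All recurrent states of $p_\Delta$ lie in $C_p$, so $C\subseteq C_p$ and every state has a path to $C_p$. Since the states of $C_p$ can reach one another, every state has a path to $C$.

Keep $\Delta$ on $C$. At each other state, choose an action that gives positive probability to the first edge of a shortest path to $C$. The resulting chain enters $C$ almost surely and then evolves as under $\Delta$. It is therefore unichain, with average reward $\alpha_p$ from every state.
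\end{proof}

\subsection{Proof of Lemma~\ref{lem:rl}}

\begin{proof}
List the $N=|A|^{|S|}$ deterministic stationary policies. Divide time into rounds $k=1,2,\dots$, where round $k$ consists of $k$ blocks of $k^2$ steps each. At the start of a round, give every listed policy the score $1$. In each block, play the first policy with the highest score, and then replace its score by the average reward $Y$ collected in that block.

Fix $p\in\cP$ and an initial state. Take an optimal deterministic $\Delta$ from (F1) and a corresponding $v$ from (F2), and let $B=1+\spn v$. In a block where $\Delta$ is played, the variables
\[
r(X_t,A_t)-\alpha_p+v(X_{t+1})-v(X_t)
\]
are martingale differences bounded by $B$. Their sum has conditional second moment at most $k^2B^2$, and it differs from $k^2(Y-\alpha_p)$ by at most $B$. Hence, for each block of round $k$,
\[
\E\big[(Y-\alpha_p)^2\,\mathbf 1\{\Delta\text{ is played}\}\big]\le\frac{(kB+B)^2}{k^4}\le\frac{4B^2}{k^2}.
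\]
Let $Z$ be the largest value of $|Y-\alpha_p|$ over the blocks of round $k$ in which $\Delta$ is played, with $Z=0$ if there are none. Summing over the $k$ blocks gives $\E Z^2\le4B^2/k$, so $\E Z\le2B/\sqrt k$.

The score of $\Delta$ stays at or above $\alpha_p-Z$ throughout the round. A policy that scores below $\alpha_p-Z$ is thus never played again in that round, so at most $N$ blocks have $Y<\alpha_p-Z$. The regret of round $k$ is consequently at most $k^3Z+Nk^2$, which has expectation $O(k^{5/2})$.

If exactly $k$ rounds are complete at time $T$, then $T\ge k^4/4$, and the unfinished round has at most $(k+1)^3$ steps. Therefore $\E R_p(T)\le O(k^{7/2})=O(T^{7/8})$, which is sublinear in $T$.
\end{proof}

\end{document}
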